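# Excluding micro-shimmy at every speed and amplitude in semilinear single-track vehicle models with rigid tire carcass and monotone friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed tire models predict self-excited lateral oscillations, called micro-shimmy, that static tire characteristics miss. This paper gives a geometric condition that excludes them at every speed and amplitude in the semilinear single-track model. The tires obey a distributed Dahl or undamped LuGre law, with a rigid carcass, no Stribeck drop, and a contact pressure that decays at least exponentially. The decay length of the rear pressure must be smaller than an explicit length $\ell$, which equals the wheelbase when the dynamic index is one. Rear-heavy vehicles also need a bound on the front contact patch. Under this condition and fixed steering, every bounded motion approaches the set of steady turns, and each nondegenerate turn is stable or unstable as classical handling theory predicts. The length $\ell$ is optimal for unit dynamic index, for a centered mass, and for an explicit range of rear-heavy vehicles. The proof rests on dissipation inequalities for the tire that refer to no equilibrium. For saturating tires, and under a similar sharp bound on the rear decay length, the same inequalities show that Ackermann's front steering law globally stabilizes every feasible turn from the yaw rate alone.

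*Keywords:* Vehicle dynamics; micro-shimmy; distributed friction models; hyperbolic ODE-PDE systems; passivity; global stability

## 1 Introduction

A car that is disturbed in a turn may settle, spin, or keep oscillating, and handling theory is expected to say which. For the single-track model with static, increasing tire characteristics, the answer is classical. The equations are planar and have negative divergence, so Bendixson's criterion forbids periodic motions. The slope of the handling diagram then decides the stability of each steady turn (Pacejka 2012). Bifurcations for more general static characteristics are studied by Della Rossa et al. (2012).

This picture can fail when the memory of the contact patch is retained. Using a linear delay model, Takács and Stépán (2013) found lateral vibrations of the whole vehicle that are caused by this memory alone. Romano et al. (2026c) coupled the rigid-body ordinary differential equations (ODEs) to semilinear partial differential equations (PDEs) of Dahl and LuGre type (Canudas-de-Wit et al. 2003). They reproduced micro-shimmy in simulation, and proposed the stability of nontrivial equilibria as a subject for future work.

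Two rigorous results on the semilinear model are closest to the present one. Romano et al. (2026a) exploit the strict passivity of a tire with exponentially decreasing pressure to stabilize sufficiently mild turns locally, steering both axles. They leave open both global guarantees and the removal of rear steering. Romano et al. (2026b) justify the static approximation by singular perturbations, near an equilibrium and for a sufficiently small ratio of patch length to speed. Both papers allow a flexible carcass and more general friction curves than are treated here. Neither excludes oscillations of finite amplitude, or oscillations of the uncontrolled vehicle at the low speeds where micro-shimmy occurs.

The present paper determines when the classical picture survives. It considers rigid-carcass tires with monotone friction and decaying pressure. For the exponential profile with parameter $a_2$ on a rear patch of length $L_2$, and a vehicle with unit dynamic index ($I_z=ml_1l_2$), the condition is

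$$L_2/a_2<\text{wheelbase}.$$

Assumption 3.1 gives the condition for every other mass distribution. It involves neither speed, steering angle, wind, tire stiffness, nor friction level. Under it, Theorem 3.1 shows that bounded motions with fixed steering approach steady states, and that the classical stability test is exact at every nondegenerate steady state. Proposition 3.1 shows that the threshold cannot be raised for several classes of vehicles, one of which contains the geometry used by Romano et al. (2026a). Theorem 3.2 obtains global regulation by front steering for saturating tires.

The usual storage function is centered at the undeformed tire, which limits its use in a turn. The construction below instead compares the deformation with all steady slips at once, and integrates one-sided errors over the comparison slip. The use of one-sided comparisons is borrowed from the entropies of Kružkov (1970). The resulting supply rates are familiar from Krasovskii passivity (Kawano et al. 2021), counterclockwise dynamics (Angeli 2006), and Popov and Zames–Falb multipliers (Zames and Falb 1968). Their validity for the nonlinear distributed tire appears to be new. The threshold resembles the comparison of caster and relaxation lengths in linear shimmy theory (Pacejka 2012).

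Section 2 presents the model and the tire inequalities. Section 3 proves the main results, Section 4 evaluates them for a passenger car, and Section 5 lists what remains open.

### Notation

For real $\zeta$, $\zeta^\pm\triangleq\max\{\pm\zeta,0\}$. A prime denotes the derivative of a function of one variable. Differential inequalities hold almost everywhere. The letter $M$ denotes a positive constant that may change between occurrences.

## 2 Model description and preliminaries

### 2.1 Model description

#### 2.1.1 Lateral vehicle dynamics

The model is that of Romano et al. (2026a) with a rigid carcass, which is $\psi_i=0$ in their notation:

$$m(\dot v_y+v_xr)=F_{\rm w}-F_{y1}-F_{y2},\qquad I_z\dot r=l_{\rm w}F_{\rm w}-l_1F_{y1}+l_2F_{y2},\tag{1a}$$

$$\partial_t\hat z_i+\frac{v_x}{L_i}\partial_\xi\hat z_i=2v_i-\theta\frac{\sigma_i|v_i|_\varepsilon}{\mu_i(v_i)}\hat z_i,\qquad \hat z_i(0,t)=0,\qquad F_{yi}=F_{zi}\sigma_i\int_0^1\bar p_i\hat z_i\,d\xi .\tag{1b}$$

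Here $v_x>0$ is the constant forward speed, $v_y$ the lateral velocity, and $r$ the yaw rate. The vehicle has mass $m$ and yaw inertia $I_z$. Its front and rear axles ($i=1,2$) lie at distances $l_i$ from the center of gravity, and a constant wind force $F_{\rm w}$ acts at offset $l_{\rm w}$.

Tire $i$ has bristle deflection $\hat z_i$, patch length $L_i$, load $F_{zi}$, micro-stiffness $\sigma_i$, friction coefficient $\mu_i$, and pressure profile $\bar p_i$ of unit integral. The slip velocities are $v_1=v_y+l_1r-v_x\delta_1$ and $v_2=v_y-l_2r-v_x\delta_2$. The steering angles $\delta_i$ are constant until Section 3.3. Finally, $\theta\ge0$ and $|v|_\varepsilon=\sqrt{v^2+\varepsilon}$ with $\varepsilon\ge0$.

#### 2.1.2 State-space representation

Introduce the traveled distance $s=v_xt$, the patch coordinate $x=L_i\xi$, and

$$X=(\beta,\kappa)\triangleq\frac{(v_y,r)}{v_x},\quad z_i\triangleq\frac{\hat z_i}2,\quad l\triangleq l_1+l_2,\quad \rho\triangleq\sqrt{I_z/m},\quad h\triangleq\sqrt{l_1l_2}.$$

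The dynamic index is $\rho^2/h^2$. With $(F_1,F_2,b_1,b_2)\triangleq(F_{y1},F_{y2},F_{\rm w},l_{\rm w}F_{\rm w})/(mv_x^2)$, system (1) becomes

$$\beta'=b_1-\kappa-F_1-F_2,\qquad \rho^2\kappa'=b_2-l_1F_1+l_2F_2,\tag{2a}$$

$$\partial_sz_i+\partial_xz_i=\alpha_i-g_i(\alpha_i)z_i,\qquad z_i(0,s)=0,\qquad F_i=\int_0^{L_i}p_iz_i\,dx,\tag{2b}$$

where $\alpha_1=\beta+l_1\kappa-\delta_1$, $\alpha_2=\beta-l_2\kappa-\delta_2$, and

$$g_i(\alpha)=\frac{\theta\sigma_i|v_x\alpha|_\varepsilon}{v_x\mu_i(v_x\alpha)},\qquad p_i(x)=\frac{2F_{zi}\sigma_i}{mv_x^2L_i}\,\bar p_i(x/L_i).$$

The state space is $\mathcal X=\mathbb R^2\times L^2(0,L_1)\times L^2(0,L_2)$. For locally Lipschitz $g_i$, each initial condition has a unique mild solution, which exists until its norm blows up (Pazy 1983, Theorem 6.1.4). Since $g_i\ge0$,

$$\|z_i(\cdot,s)\|_{L^2}\le\|z_i(\cdot,0)\|_{L^2}+\sqrt{L_i}\int_0^s|\alpha_i| .$$

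Grönwall's inequality therefore makes every solution global. Moreover, $X\in C^1$.

The index $i$ is dropped when a single tire is discussed. Integration along characteristics gives, for $s\ge x$,

$$z(x,s)=\int_0^x\alpha(s-\tilde x)\exp\Bigl(-\int_{s-\tilde x}^sg(\alpha)\Bigr)d\tilde x .\tag{3}$$

Thus $z$ and $\partial_xz$ are $C^1$ in this region. With $P(x)\triangleq\int_x^Lp$,

$$F(s)=\int_0^LP(x)\,\alpha(s-x)\exp\Bigl(-\int_{s-x}^sg(\alpha)\Bigr)dx,\qquad s\ge L.\tag{4}$$

For $s\ge\bar L\triangleq\max\{L_1,L_2\}$, equations (2a) and (4) form a retarded equation for $X$. The solution on $[0,\bar L]$ is a locally Lipschitz function of the initial condition, and (3) is a locally Lipschitz function of the history of $X$. Stability in $\mathcal X$ is consequently equivalent to stability for the retarded equation.

### 2.2 Assumptions and preliminaries

The following two assumptions are in force throughout.

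**Assumption 2.1 (Monotone friction).** Each $g_i$ is even, nonnegative, globally Lipschitz, $C^2$ away from zero, and

$$g_i(\alpha)\eta\le g_i(\eta)\alpha\qquad\text{whenever }\eta\le\alpha.\tag{5}$$

For $\theta>0$, inequality (5) says that the sliding friction curve $\mu_i(v)v/|v|_\varepsilon$ is nondecreasing. The assumption holds for constant $\mu_i$ and all $\theta,\varepsilon\ge0$.

**Assumption 2.2 (Decaying pressure).** Each $p_i\in C^1([0,L_i])$ is positive, and $\lambda_ip_i'+p_i\le0$ for some *decay length* $\lambda_i>0$.

The exponential profile $\bar p_i\propto\mathrm e^{-a_i\xi}$ has $\lambda_i=L_i/a_i$. In general, the assumption gives $P\le\min\{L,\lambda\}\,p$.

Let $f(\eta)$ be the value of (4) at the constant slip $\eta$, and let $\Phi(\alpha)\triangleq\int_0^\alpha f$. A tire *saturates* if $\bar z\triangleq\lim_{\alpha\to\infty}\alpha/g(\alpha)$ is finite, as happens for constant $\mu$ and $\theta>0$. In that case $|\alpha|\le\bar zg(\alpha)$, so (3) gives $|z|\le\bar z$ and $|F|\le\bar F\triangleq\bar zP(0)$ for $s\ge L$. Also, $f(\eta)\to\pm\bar F$ as $\eta\to\pm\infty$.

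**Lemma 2.1 (Linearization).** *At a constant slip $\alpha^\star$, the functional (4) is differentiable with a quadratic remainder. Its derivative is the force of a tire with $g=0$, whose pressure and transfer function are*

$$p^\star=\mathrm e^{-g(\alpha^\star)x}\bigl[p+\bigl(g(\alpha^\star)-\alpha^\star g'(\alpha^\star)\bigr)P\bigr],\qquad G(\nu)=\int_0^Lp^\star(x)\frac{1-\mathrm e^{-\nu x}}{\nu}\,dx,\tag{6}$$

*where $\alpha^\star g'(\alpha^\star)$ is read as zero at $\alpha^\star=0$. The pressure $p^\star$ satisfies Assumption 2.2 with the same $\lambda$. Moreover, $f\in C^1$, $f'(\alpha^\star)=G(0)>0$, and $|G(\nu)|\le G(0)$ for $\operatorname{Re}\nu\ge0$.*

*Proof.* Differentiation of (4) gives a convolution with kernel

$$P(x)\mathrm e^{-g(\alpha^\star)x}-\alpha^\star g'(\alpha^\star)\int_x^LP(\tilde x)\mathrm e^{-g(\alpha^\star)\tilde x}d\tilde x=\int_x^Lp^\star .$$

At $\alpha^\star=0$, the Lipschitz continuity of $g$ already makes the remainder quadratic. Letting $\eta\uparrow\alpha$ in (5) gives $g(\alpha)-\alpha g'(\alpha)\ge0$. Since $\lambda P'+P\le0$, it follows that $\lambda(p^\star)'+p^\star\le0$. The remaining claims hold because the kernel is positive on $[0,L)$ and continuous in $\alpha^\star$. ∎

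The principle of linearized stability will be used in the following form. For a locally Lipschitz retarded equation with a quadratic remainder at an equilibrium, that equilibrium is locally exponentially stable if all characteristic roots have negative real part. It is unstable if one root has positive real part (Hale and Verduyn Lunel 1993; for instability, apply Henry 1981, Theorem 5.1.5, to the solution map).

The storage functions are constructed next, for an arbitrary input $\alpha\in C^1$. For each comparison slip $\eta\in\mathbb R$, define

$$\zeta_\eta\triangleq\eta-g(\eta)z-\partial_xz .$$

This is the value that $\partial_sz$ would take if the slip were switched to $\eta$. In particular, $\zeta_\alpha=\partial_sz$. For a weight $k(\eta,x)$, set

$$\mathcal S[k]\triangleq\int_{-\infty}^{\alpha}\int_0^Lk\,\zeta_\eta^+\,dx\,d\eta+\int_\alpha^\infty\int_0^Lk\,\zeta_\eta^-\,dx\,d\eta .\tag{7}$$

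**Lemma 2.2 (Comparison).** *Let $k\ge0$ and $\partial_xk$ be continuous. For $s\ge L$, $\mathcal S[k]$ is finite and locally Lipschitz in $s$, and*

$$\mathcal S[k]'\le\alpha'\int_0^Lk(\alpha,x)\,\zeta_\alpha\,dx+\mathcal S[\partial_xk].\tag{8}$$

*Proof.* Equation (2b) implies $(\partial_s+\partial_x)\partial_xz=-g(\alpha)\partial_xz$. Hence, for fixed $\eta$,

$$(\partial_s+\partial_x)\zeta_\eta=-g(\alpha)\zeta_\eta+\bigl[g(\alpha)\eta-g(\eta)\alpha\bigr],\qquad \zeta_\eta(0,s)=\eta-\alpha(s).\tag{9}$$

By (5), the bracket and the boundary value are both nonpositive for $\eta\le\alpha$, and both nonnegative for $\eta\ge\alpha$. Integration along characteristics gives

$$\zeta_\eta(\cdot,s)\le0\ \text{ if }\eta\le\min_{[s-L,s]}\alpha,\qquad \zeta_\eta(\cdot,s)\ge0\ \text{ if }\eta\ge\max_{[s-L,s]}\alpha.\tag{10}$$

Therefore, locally in $s$ and for large $R$,

$$\mathcal S[k]=\int_{-R}^R\int_0^Lk\,\zeta_\eta^-\,dx\,d\eta+\int_{-R}^\alpha\int_0^Lk\,\zeta_\eta\,dx\,d\eta .$$

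This expression is locally Lipschitz and may be differentiated under the integral signs. The moving limit produces the first term in (8). What remains is (7) with $\zeta_\eta^\pm$ replaced by $\partial_s\zeta_\eta^\pm$.

For $\eta<\alpha(s)$, equation (9) gives $\partial_s\zeta_\eta^+\le-\partial_x\zeta_\eta^+$ and $\zeta_\eta^+(0,s)=0$. Integrating by parts and discarding the nonpositive term at $x=L$ yields

$$\int_0^Lk\,\partial_s\zeta_\eta^+\,dx\le\int_0^L(\partial_xk)\,\zeta_\eta^+\,dx .$$

The same holds for $\zeta_\eta^-$ when $\eta>\alpha(s)$. Integration in $\eta$ proves (8). ∎

Two weights are needed. The first is $p$, and the second is

$$c(\eta,x)\triangleq\int_x^Lp(\tilde x)\,\mathrm e^{-g(\eta)(\tilde x-x)}d\tilde x .$$

It satisfies $0\le c\le P$ and $\partial_xc=g(\eta)c-p$. Since $p$ decreases, $g(\eta)c\le p$, and so $-p\le\partial_xc\le0$. Integration by parts gives

$$\int_0^Lc\,\zeta_\eta\,dx=\eta\int_0^Lc\,dx-F=f(\eta)-F.\tag{11}$$

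Set $S\triangleq\mathcal S[p]$ and $H\triangleq\mathcal S[c]$, so that $0\le H\le\min\{L,\lambda\}S$. By (10) and (11), $F(s)$ belongs to the interval $f(\mathbb R)$ for $s\ge L$.

**Proposition 2.1 (Rate dissipativity).** *Let $s\ge L$ and $\ell\ge\lambda$, and put $E\triangleq\ell S-H\ge(\ell-\lambda)S$. Then*

$$S'\le F'\alpha'-S/\lambda,\tag{12a}$$

$$H'\le\bigl(f(\alpha)-F\bigr)\alpha',\tag{12b}$$

$$E'\le\bigl(\ell F'+F-f(\alpha)\bigr)\alpha'-(\ell/\lambda-1)S.\tag{12c}$$

*If $\tau>0$ and $y$ solves $\tau y'=F-y$, $y(L)=0$, then $J\triangleq\int_{f^{-1}(y)}^\alpha(f(\eta)-y)\,d\eta\ge0$ satisfies*

$$J'\le\bigl(f(\alpha)-y\bigr)\alpha'+LS/\tau.\tag{12d}$$

*Finally,*

$$|F'|^2+|F-f(\alpha)|^2\le M\bigl(1+\|z\|_\infty\bigr)S.\tag{13}$$

*Proof.* Inequalities (12a)–(12c) follow from (8) and (11) with $k=p$, $k=c$, and $k=\ell p-c$. The corresponding derivatives $\partial_xk$ are at most $-p/\lambda$, $0$, and $-(\ell/\lambda-1)p$.

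For (12d), note that $y$ stays in $f(\mathbb R)$, and put $\eta_0=f^{-1}(y)$. Then

$$\tau\bigl[J'-(f(\alpha)-y)\alpha'\bigr]=\int_{\eta_0}^\alpha(y-F)\,d\eta=\int_{\eta_0}^\alpha\bigl(f(\eta)-F\bigr)d\eta-J .$$

By (11), the last integral is at most $H\le LS$, whichever of $\eta_0$ and $\alpha$ is larger.

For (13), the map $\eta\mapsto\zeta_\eta$ has Lipschitz constant $M_0=1+\operatorname{Lip}(g)\|z\|_\infty$. At each $x$, the two $\eta$-integrals of $\zeta_\eta^\pm$ in (7) therefore sum to at least $\zeta_\alpha^2/(2M_0)$. Hence $\int p\zeta_\alpha^2\le2M_0S$. The Cauchy–Schwarz inequality, applied to $F'=\int p\zeta_\alpha$ and to (11), concludes the proof. ∎

**Lemma 2.3 (Asymptotic steadiness).** *Suppose that $S$ is integrable on $[L,\infty)$ and $s_n\to\infty$. Let $\alpha$ be bounded on $\bigcup_n[s_n-L,s_n+1]$, and $\alpha'$ on $\bigcup_n[s_n,s_n+1]$. Then, uniformly on $[0,1]$,*

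$$\alpha(s_n+\cdot)-\alpha(s_n)\to0,\qquad F(s_n+\cdot)-f(\alpha(s_n))\to0.$$

*Proof.* By (3), $z$ is uniformly bounded on the intervals $[s_n,s_n+1]$. By (13), the $L^2$ norms of $F'$ and $F-f(\alpha)$ on these intervals tend to zero. Every subsequence thus has a further subsequence along which $F(s_n+\cdot)$ converges uniformly to a constant $F_\infty$, and $\alpha(s_n+\cdot)$ converges uniformly to a function $\alpha_\infty$ with $f(\alpha_\infty)=F_\infty$. Since $f$ is strictly increasing, $\alpha_\infty$ is constant. ∎

It remains to describe the steady states. By (2a), a steady curvature $\kappa$ requires the forces

$$F_1^\star(\kappa)=\frac{l_2(b_1-\kappa)+b_2}{l},\qquad F_2^\star(\kappa)=\frac{l_1(b_1-\kappa)-b_2}{l}.$$

Steady states therefore correspond to the solutions of the handling equation

$$\delta_1-\delta_2=\Psi(\kappa)\triangleq l\kappa-f_1^{-1}\bigl(F_1^\star(\kappa)\bigr)+f_2^{-1}\bigl(F_2^\star(\kappa)\bigr),$$

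posed on the open interval where $\Psi$ is defined. With the local cornering stiffnesses $C_i\triangleq f_i'(\alpha_i^\star)$,

$$\Psi'=\frac{D}{lC_1C_2},\qquad D\triangleq l^2C_1C_2+l_2C_2-l_1C_1.\tag{14}$$

The classical stability test for static tires is $D>0$. A steady state is called *nondegenerate* if $D\ne0$.

## 3 Stability analysis and controller design

### 3.1 Global dynamics with fixed steering

The critical length $\ell$ is defined by the mass distribution as follows.

| Case | Mass distribution | $\ell$ |
|---|---|---|
| A | $\rho=h$ | $l$ |
| B | $\rho\ne h$, $l_1\le l_2$ | $(\rho^2+h^2)/l_2$ |
| C | $\rho\ne h$, $l_1>l_2$ | $(\rho+h)^2/l$ |

In Case C, also set $\tau\triangleq(\rho^2+h^2)/l_2-2\rho h/l_1$, which is positive.

**Assumption 3.1 (Geometry).** The rear tire satisfies $\lambda_2<\ell$. In Case C, the front tire also satisfies

$$l_1\lambda_1L_1<l_2\ell\tau.\tag{15}$$

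A functional that decreases along all solutions is built and used in three steps. Throughout, $s\ge\bar L$, so that $u\triangleq\beta'$ and $w\triangleq\kappa'$ are $C^1$.

#### 3.1.1 Step 1

Since $\alpha_1'=u+l_1w$ and $\alpha_2'=u-l_2w$, equation (2a) gives

$$F_1'\alpha_1'+F_2'\alpha_2'=-uw-\tfrac12(u^2+\rho^2w^2)',\tag{16a}$$

$$l_2F_2\alpha_2'-l_1F_1\alpha_1'=(\rho^2+h^2)uw+\rho^2(l_1-l_2)w^2-Q_0',\tag{16b}$$

$$lF_1'=-l_2(u'+w)-\rho^2w',\tag{16c}$$

where

$$Q_0\triangleq b_2\beta-\tfrac12h^2\kappa^2+\bigl(h^2b_1+(l_1-l_2)b_2\bigr)\kappa .$$

Identity (16b) uses $l_1^2F_1+l_2^2F_2=h^2(F_1+F_2)+(l_2-l_1)(l_2F_2-l_1F_1)$. Consider the supply rate and the function

$$\Sigma\triangleq(AF_1'-l_1y)\alpha_1'+l_2(\ell F_2'+F_2)\alpha_2',\qquad Q\triangleq Q_0+\tfrac12l_2\ell(u^2+\rho^2w^2)+Q_1,$$

with $A$, $y$, and $Q_1$ still to be chosen. By (16a) and (16b),

$$\Sigma+Q'=(\rho^2+h^2-l_2\ell)uw+\rho^2(l_1-l_2)w^2+\bigl[(A-l_2\ell)F_1'+l_1(F_1-y)\bigr]\alpha_1'+Q_1'.\tag{17}$$

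In each case, the choice can be made so that $\Sigma+Q'\le0$.

*Case A.* Take $A=l_1l$, $y=F_1$, and $Q_1=\frac12l_2(l_1-l_2)(\alpha_1')^2$. The first two terms on the right of (17) sum to $l_2(l_1-l_2)w\alpha_1'$. By (16c), $lF_1'=-l_2(\alpha_1''+w)$. Hence $\Sigma+Q'=0$.

*Case B.* Take $A=l_2\ell$, $y=F_1$, and $Q_1=0$. Then $\Sigma+Q'=-\rho^2(l_2-l_1)w^2\le0$.

*Case C.* Take $A=l_2\ell$, and let $y$ be the filtered front force of Proposition 2.1. Put

$$Y\triangleq l(F_1-y),\qquad Z\triangleq Y+l_2u+\rho^2w,\qquad Q_1\triangleq\frac{l_1\tau}{2ll_2}Z^2 .$$

By (16c), $\tau Z'=-(Y+l_2\tau w)$. Since $\rho^2+h^2-l_2\ell=l_1l_2\tau/l$, the terms containing $u$ cancel in (17), leaving

$$\Sigma+Q'=-\frac{l_1}{ll_2}\Bigl[Y^2+(l_2\tau+\rho^2-h^2)Yw+\rho^2\Bigl(l_2\tau-h^2+\frac{l_2^3}{l_1}\Bigr)w^2\Bigr].$$

With $\rho_0\triangleq\rho-hl_2/l_1$, the two expressions in parentheses equal $2\rho\rho_0$ and $\rho_0^2$. The square bracket is therefore $(Y+\rho\rho_0w)^2\ge0$.

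#### 3.1.2 Step 2

Let $J_1$ be the functional $J$ of the front tire in Case C, and let $J_1\triangleq H_1$ in Cases A and B. With $E_2=\ell S_2-H_2$, define

$$V\triangleq Q+AS_1+l_1\bigl(J_1-\Phi_1(\alpha_1)\bigr)+l_2\bigl(E_2+\Phi_2(\alpha_2)\bigr).\tag{18}$$

Proposition 2.1 and Step 1 give

$$V'\le Q'+\Sigma-d_1S_1-d_2S_2\le-d_1S_1-d_2S_2 .\tag{19}$$

Here $d_2=l_2(\ell/\lambda_2-1)$. The constant $d_1$ equals $A/\lambda_1$ in Cases A and B, and $A/\lambda_1-l_1L_1/\tau$ in Case C. Assumption 3.1 says precisely that $d_1,d_2>0$.

#### 3.1.3 Step 3

Suppose that $s_n\to\infty$ and that $X$ is bounded on $\bigcup_n[s_n-\bar L,s_n+1]$. By (4) and (2a), the forces and $X'$ are bounded on $\bigcup_n[s_n,s_n+1]$. At $s_n$, every term in (18) is then bounded below, because $S_1$, $J_1$, $E_2$, and in Case C also $Q_1$, are nonnegative. By (19), $S_1$ and $S_2$ are integrable.

The pair $(\alpha_1,\alpha_2)$ determines $X$. Lemma 2.3 and (2a) thus show that the oscillations of $X$ and $X'$ on $[s_n,s_n+1]$ tend to zero. Consequently,

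$$X'(s_n)\to0,\qquad F_i(s_n)-f_i(\alpha_i(s_n))\to0 .\tag{20}$$

Every accumulation point of $X(s_n)$ is therefore the lumped part of a steady state. The main result can now be stated.

**Theorem 3.1.** *Consider (2) under Assumptions 2.1, 2.2, and 3.1, with any speed $v_x>0$, any constant steering angles, and any constant wind.*

1. *If $X$ is bounded along a solution, then $X'\to0$ and the solution approaches the set of steady states in $\mathcal X$. In particular, every periodic solution is constant.*
2. *A steady state is locally exponentially stable if $D>0$, and unstable if $D<0$.*

*If both tires saturate, the following also hold.*

3. *If the steady states are isolated, every solution either converges to one of them or satisfies $|X(s)|\to\infty$.*
4. *If the vehicle understeers at the friction limit, in the sense that $l_2\bar F_2>l_1\bar F_1+|b_2|$, every solution is bounded. If, in addition, $D>0$ at every steady state, there is exactly one steady state, and it is globally asymptotically stable.*

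*Proof.* (1) Step 3 applies to every sequence $s_n\to\infty$, so $X'\to0$ and all accumulation points of $X$ are steady. If $X(s_n)$ converges, the history of $X$ on $[s_n-\bar L,s_n]$ converges to the same constant. By (3), the deflections converge uniformly to the corresponding steady profiles.

(2) By Lemma 2.1, the characteristic function is

$$\chi(\nu)=\rho^2\nu^2+\nu\bigl[(\rho^2+l_1^2)G_1+(\rho^2+l_2^2)G_2\bigr]+l^2G_1G_2+l_2G_2-l_1G_1.\tag{21}$$

For $\gamma\in[0,1]$, let $\chi_\gamma$ be obtained by replacing $G_i(\nu)$ with $G_i(\gamma\nu)$. For $\gamma>0$, this is the characteristic function of the linear vehicle with $g_i=0$, patch lengths $\gamma L_i$, and pressures $\gamma^{-2}p_i^\star(x/\gamma)$. Its decay lengths are $\gamma\lambda_i$, so it satisfies all three assumptions. A nonzero imaginary root would give it a nonconstant periodic solution, contrary to (1).

Let $D\ne0$. Then $\chi_\gamma(0)=D\ne0$. The polynomial $\chi_0$ is quadratic, with positive coefficients of $\nu^2$ and $\nu$, so it has no imaginary root either. Since $|G_i|\le C_i$ in the closed right half-plane, all roots there lie in a disc independent of $\gamma$. By the argument principle, $\chi_1$ and $\chi_0$ have equally many such roots. This number is zero if $D>0$, and one if $D<0$.

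(3) The forces are bounded, so $|X'|\le M(1+|X|)$. Boundedness of $X(s_n)$ therefore implies the hypothesis of Step 3, and every accumulation point of $X$ is steady. If $|X|$ does not tend to infinity, there is such a point $X^\star$. If $X$ did not converge to $X^\star$, it would cross every sufficiently small sphere around $X^\star$ at arbitrarily large $s$. Each of these spheres would contain a steady state, contradicting isolation. The deflections converge by (3).

(4) The quantities $F_i$, $y$, $w$, and $u+\kappa$ are bounded. In all three cases, the definition of $Q$ then gives

$$Q\ge\tfrac12\rho^2\kappa^2+b_2\beta-M(1+|\kappa|).$$

Also, $\Phi_1(\alpha)\le\bar F_1|\alpha|$ and $\Phi_2(\alpha)/|\alpha|\to\bar F_2$ as $|\alpha|\to\infty$. For $0<d<l_2\bar F_2-l_1\bar F_1-|b_2|$, it follows that

$$V\ge\tfrac12\rho^2\kappa^2+d|\beta|-M(1+|\kappa|).$$

Since $V$ does not increase, $X$ is bounded, and by (1) a steady state exists. If $D>0$ at every steady state, (14) shows that $\Psi'>0$ at every solution of the handling equation, which therefore has only one solution. Parts (1) and (2) complete the proof. ∎

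**Remark 1.** By Sard's theorem applied to $\Psi$, all steady states are nondegenerate, and hence isolated, for almost every steering angle. For such angles, a vehicle with saturating tires that satisfies the assumptions can only settle or diverge.

### 3.2 Sharpness of the threshold

Let $\ell_{\rm r}\triangleq l_2+\rho^2/l_2$. Define $\ell^\sharp\triangleq(\rho+h)^2/l$ if

$$\rho\ne h\quad\text{and}\quad\rho/h\text{ lies strictly between }l_2/l_1\text{ and }l_1/l_2,\tag{22}$$

and $\ell^\sharp\triangleq\ell_{\rm r}$ otherwise.

**Proposition 3.1 (Shimmy beyond the threshold).** *Fix $l_1$, $l_2$, and $\rho$. Consider constant friction coefficients, $\varepsilon=0$, any $\theta\ge0$, exponential pressure profiles, no wind, and zero steering. If $\lambda_2=L_2/a_2>\ell^\sharp$, there are values of $L_1,a_1,\sigma_1,\sigma_2$ for which straight running has $D>0$ and is unstable. There is also a vehicle with $\theta=0$, the same $l_1,l_2,\rho$, and rear decay length at most $\lambda_2$, that has a nonconstant periodic solution. In Case C, both vehicles can be chosen to satisfy (15).*

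*Proof.* The length $\lambda_1$ is chosen below. Given $\lambda_1$, take $L_1=L_2/N$ and $a_1=L_1/\lambda_1$, with the integer $N$ so large that (15) holds when required. At the origin $p_i^\star=p_i$, and (6) gives

$$G_i(\nu)=\frac{K_i}{\nu}\Bigl[1-\frac{1-\mathrm e^{-a_i-\nu L_i}}{(1-\mathrm e^{-a_i})(1+\lambda_i\nu)}\Bigr],\qquad K_i=\frac{2F_{zi}\sigma_i}{mv_x^2}.$$

Let $\omega\to\infty$ through multiples of $2\pi/L_1$, and choose $K_i=q_i\omega^2+1$ with constants $q_1\ge0$ and $q_2>0$. Then $D>0$ for large $\omega$. For $\nu=\mathrm i\omega+\vartheta$, locally uniformly in $\vartheta\in\mathbb C$,

$$\frac{G_i}{\nu}=-q_i+\frac{q_i\Pi_i(\vartheta)}{\mathrm i\omega}+O(\omega^{-2}),\qquad \Pi_i(\vartheta)\triangleq2\vartheta+\frac{1-\mathrm e^{-a_i-\vartheta L_i}}{\lambda_i(1-\mathrm e^{-a_i})}.$$

On $[0,\infty)$, the function $\Pi_i$ increases from $1/\lambda_i$ to infinity. Put

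$$\Delta\triangleq\rho^2-h^2,\qquad N_1\triangleq\rho^2+l_1^2-l^2q_2,\qquad N_2\triangleq\rho^2+l_2^2-l^2q_1 .$$

Substitution in (21) gives

$$\frac{\chi(\nu)}{\nu^2}=\frac{N_1N_2-\Delta^2}{l^2}+\frac{\Xi(\vartheta)}{\mathrm i\omega}+O(\omega^{-2}),\qquad \Xi\triangleq N_1q_1\Pi_1+N_2q_2\Pi_2+l_1q_1-l_2q_2 .$$

Suppose that $N_1N_2=\Delta^2$ and that $\Xi\not\equiv0$ has a zero $\vartheta_0>0$. By Hurwitz's theorem, $\chi$ then has a root $\mathrm i\omega+\vartheta_0+o(1)$, and the origin is unstable. It remains to choose the $q_i$ accordingly.

If (22) fails, take any $\lambda_1$, $q_1=0$, and $q_2=\rho^2/(\rho^2+l_2^2)$. Then $N_1N_2=\Delta^2$ and

$$\Xi=l_2q_2(\ell_{\rm r}\Pi_2-1),\tag{23}$$

which has a positive zero because $\lambda_2>\ell_{\rm r}$.

If (22) holds, put $x_0\triangleq\rho l_2/h$ and

$$q_1=\frac{l_2x_0-\rho^2}{l(x_0-l_1)},\qquad q_2=\frac{l_1x_0+\rho^2}{l(x_0+l_2)}.$$

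Condition (22) gives $q_1>0$ and $\Delta\ne0$. Direct substitution yields

$$N_1=\Delta\frac{x_0-l_1}{x_0+l_2},\qquad N_2=\Delta\frac{x_0+l_2}{x_0-l_1},\qquad l_2q_2-l_1q_1=\frac{\Delta x_0}{(x_0-l_1)(x_0+l_2)},$$

and $q_2(x_0+l_2)^2=x_0\ell^\sharp$. Thus $N_1N_2=\Delta^2$, and $\Xi$ is a nonzero multiple of

$$q_1(x_0-l_1)^2\Pi_1+x_0(\ell^\sharp\Pi_2-1).$$

For large $\lambda_1$, this function is negative at zero. It tends to infinity with $\vartheta$, so it has a positive zero.

Finally, $\chi_0$ has no root in the closed right half-plane, whereas $\chi_1$ has one. Since $\chi_\gamma(0)=D>0$, some $\chi_\gamma$ has a nonzero imaginary root. The linear vehicle associated with $\chi_\gamma$ in the proof of Theorem 3.1 has the required periodic solution. ∎

**Remark 2.** The equality $\ell=\ell^\sharp$ holds in Case A, in Case B when $l_1=l_2$, and in Case C when $l_2/l_1<\rho/h<l_1/l_2$. For these mass distributions, $\ell$ cannot be replaced by a larger number in part (1) or part (2) of Theorem 3.1. In particular, the jump of $\ell$ between Cases A and C is a property of the model.

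### 3.3 Output-feedback controller design

Theorem 3.1 allows a vehicle that oversteers at the limit to diverge. Divergence can be removed with the decoupling law of Ackermann (1994),

$$\delta_1=\iota+\Bigl(l_1-\frac{I_z}{ml_2}\Bigr)\frac r{v_x},\qquad \frac{d\iota}{dt}=r^\star-r,\tag{24}$$

while $\delta_2$ stays constant. This law measures only the yaw rate and contains no tire, friction, or wind parameter. The law and the cascade structure that it creates are Ackermann's. The contribution here is the global analysis for distributed tires.

Put $\kappa^\star=r^\star/v_x$, and call $r^\star$ *feasible* if $|F_i^\star(\kappa^\star)|<\bar F_i$ for $i=1,2$. No steering angles produce a steady turn with an infeasible yaw rate.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, both tires saturate, and $\lambda_2<\ell_{\rm r}$. For every speed, constant wind, and feasible $r^\star$, the closed loop (2), (24) has an equilibrium with $r=r^\star$ that is globally asymptotically and locally exponentially stable in $\mathcal X\times\mathbb R$.*

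*Conversely, for constant friction, $\varepsilon=0$, exponential pressure with $L_2/a_2>\ell_{\rm r}$, no wind, and $r^\star=0$, the equilibrium is unstable at a sequence of speeds tending to zero.*

*Proof.* Global existence follows as in Section 2.1.2. Write $\tilde F_i=F_i-F_i^\star(\kappa^\star)$, $\alpha_i^\star=f_i^{-1}(F_i^\star)$, and

$$\tilde\Phi_i(\alpha)\triangleq\int_{\alpha_i^\star}^\alpha(f_i-F_i^\star),\qquad \varpi\triangleq\kappa-\kappa^\star+\frac{l_2\ell_{\rm r}}{\rho^2}\tilde F_2 .$$

Each $\tilde\Phi_i$ is nonnegative and tends to infinity with $|\alpha|$. The variables $(\alpha_1,\alpha_2,\kappa)$ determine $(\beta,\kappa,\iota)$, and (2a) and (24) give

$$\alpha_1'=-\frac l{l_2}\tilde F_1,\qquad \alpha_2'=-\varpi+\Bigl(\frac{h^2}{\rho^2}-1\Bigr)\tilde F_1,\qquad \rho^2\varpi'=l_2(\ell_{\rm r}F_2'+\tilde F_2)-l_1\tilde F_1.\tag{25}$$

*Local stability.* The characteristic function is the product of

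$$\nu+(l/l_2)G_1\qquad\text{and}\qquad\rho^2\nu^2+l_2(1+\ell_{\rm r}\nu)G_2 .$$

For $\omega>0$, integration by parts in (6) gives

$$\lambda\omega^2\operatorname{Re}G(\mathrm i\omega)\ge\int_0^Lp^\star(1-\cos\omega x)\,dx=-\omega\operatorname{Im}G(\mathrm i\omega)>0 .$$

At $\nu=\mathrm i\omega$, the first factor thus has positive real part, and the second has positive imaginary part. This remains true with $G_i(\gamma\nu)$ in place of $G_i(\nu)$. Both factors are positive at $\nu=0$ and are Hurwitz polynomials at $\gamma=0$. The root count used for Theorem 3.1 gives local exponential stability, both of the front subsystem and of the full loop.

*Front subsystem.* By (12a) and (25),

$$\Bigl(S_1+\frac{l}{2l_2}\tilde F_1^2\Bigr)'\le-S_1/\lambda_1 .$$

Hence $F_1-f_1(\alpha_1)\in L^2$ by (13). Moreover,

$$\tilde\Phi_1(\alpha_1)'\le\frac l{2l_2}\Bigl[\bigl(F_1-f_1(\alpha_1)\bigr)^2-\bigl(f_1(\alpha_1)-F_1^\star\bigr)^2\Bigr].$$

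Thus $\alpha_1$ is bounded and $f_1(\alpha_1)-F_1^\star\in L^2$. Since $\alpha_1'$ is bounded, $\alpha_1\to\alpha_1^\star$. Local exponential stability then gives $\tilde F_1\in L^1$ and $\tilde F_1\to0$.

*Rear subsystem.* Set

$$V_2\triangleq\frac{\rho^2}{2l_2}\varpi^2+\ell_{\rm r}S_2-H_2+\tilde\Phi_2(\alpha_2).$$

By (12c) and (25),

$$V_2'+\Bigl(\frac{\ell_{\rm r}}{\lambda_2}-1\Bigr)S_2\le\tilde F_1\Bigl[\Bigl(\frac{h^2}{\rho^2}-1\Bigr)(\ell_{\rm r}F_2'+\tilde F_2)-\frac{l_1}{l_2}\varpi\Bigr]\le M|\tilde F_1|(1+V_2).$$

The last step uses (13), the boundedness of $z_2$, and $V_2\ge(\ell_{\rm r}-\lambda_2)S_2$. Grönwall's inequality shows that $V_2$ is bounded and $S_2$ is integrable. Hence $\alpha_2$, $\alpha_2'$, and $\varpi'$ are bounded.

By Lemma 2.3, $F_2-f_2(\alpha_2)\to0$, and the oscillations of $\alpha_2$ and $F_2$ on $[s,s+1]$ tend to zero. The equation for $\alpha_2'$ then gives $\varpi\to0$, so the oscillation of $\kappa$ tends to zero as well. Since $\rho^2\kappa'=l_2\tilde F_2-l_1\tilde F_1$, it follows that $\tilde F_2\to0$. Therefore $\kappa\to\kappa^\star$ and $\alpha_2\to\alpha_2^\star$, and the deflections converge by (3).

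*Converse.* The second characteristic factor is (21) with $G_1=0$. The computation leading to (23) applies to it for every mass distribution. The required values of $K_2$ are attained along a sequence $v_x\to0$. ∎

## 4 Numerical example

Consider the vehicle of Romano et al. (2026a, Table 1), with the carcass taken as rigid in place of their value $\psi_i=0.08$. It has $m=1300$ kg, $I_z=2000$ kg m², $l_1=1.4$ m, $l_2=1$ m, $L_1=0.11$ m, $L_2=0.09$ m, $a_1=a_2=0.1$, and constant friction. The figures below are evaluations of the formulas above.

The vehicle belongs to Case C, with $\ell\approx2.447$ m and $\tau\approx0.842$ m. Assumption 3.1 holds, because

$$\lambda_2=0.9<2.447,\qquad l_1\lambda_1L_1\approx0.17<2.06\approx l_2\ell\tau .$$

This vehicle therefore has no sustained oscillation of any amplitude, whatever its speed, fixed steering angle, and constant wind.

Since $\rho/h\approx1.05$ lies between $1/1.4$ and $1.4$, the threshold is sharp for this geometry. It corresponds to $a_2\approx0.037$, a pressure drop of about 3.6% along the rear patch. For a smaller drop, Proposition 3.1 provides tires with which straight running passes the classical test and is unstable.

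Theorem 3.2 also applies, with $\ell_{\rm r}\approx2.538$ m. At 50 m/s, with the loads and wind of the same table, it covers every reference from $-0.201$ to $0.186$ rad/s. Up to rounding, this is the whole range that friction allows.

## 5 Conclusions

For rigid-carcass tires with monotone friction and decaying pressure, an explicit geometric condition extends the two basic conclusions of static handling theory to the semilinear ODE-PDE model. Bounded motions approach steady turns, and the handling diagram decides the stability of the nondegenerate ones. No separation of time scales or smallness of the motion is needed. For saturating tires, the same dissipation inequalities give global yaw-rate regulation by front steering under the condition $\lambda_2<\ell_{\rm r}$.

Outside the cases of Remark 2, the optimal threshold is only located between $\ell$ and $\ell^\sharp$, and it is not known whether (15) can be dropped. A flexible carcass or a Stribeck drop destroys the sign structure of (9), so neither is covered. The global statements concern model (1), which assumes constant forward speed, small-angle kinematics, and unrestricted steering.
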